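# A billiard view of likelihood ratio and reparameterization gradients and the optimal cost of gradient estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio (LR) gradients have a variance that grows with the dimension $d$, while reparameterization (RP) gradients fail when the derivative of the objective is heavy-tailed. We determine, up to logarithmic factors, the best that any algorithm can do when both problems are present. The setting is Gaussian noise and a bounded objective whose RP gradient has a bounded $p$-th moment. For $1\le p<2$, accuracy $\varepsilon$ costs $d^{1-p/2}\varepsilon^{-2}$ queries with an unbiased estimator, and $\min\{\varepsilon^{-1-2/p},d^{1-p/2}\varepsilon^{-2}\}$ queries if bias is allowed. LR is optimal for $p<1$, and RP for $p\ge2$. In between, the optimum lies outside the space of probability flow estimators: no flow field and importance sampling distribution improve on LR by more than a constant factor. We attain it with a particle that bounces under the graph of the objective. Its displacement is both a difference of two LR scores and a positive combination of RP gradients.

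## 1 INTRODUCTION

Gradients of Gaussian expectations drive policy search, evolution strategies, variational inference and randomized smoothing (Mohamed et al., 2020). After an affine change of variables, the gradient w.r.t. the mean is

$$G(\phi)=\frac{\mathrm d}{\mathrm d\theta}\,\mathbb E\,\phi(\theta+x)\Big|_{\theta=0},\qquad x\sim\mathcal N(0,I_d).$$

LR (Glynn, 1990; Williams, 1992) differentiates the density, and RP (Kingma and Welling, 2014; Rezende et al., 2014) differentiates the objective:

$$G(\phi)=\mathbb E[x\,\phi(x)]=\mathbb E[\nabla\phi(x)].\tag{1}$$

For bounded $\phi$, the variance of LR is of order $d$. The variance of RP is governed by $\mathbb E|\nabla\phi|^2$, which can be dominated by rare, very large derivatives. For example, a sigmoid of width $w$ has $\mathbb E|\nabla\phi|$ of order 1, but $\mathbb E|\nabla\phi|^2$ of order $1/w$. Such behavior is a central obstacle to learning with differentiable simulators (Suh et al., 2022; Onoda et al., 2026).

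Parmas and Sugiyama (2021) showed that all unbiased single-sample linear combinations of $\phi$ and $\nabla\phi$ are described by a flow field $u$ and a sampling distribution $q$. They left the best pair $(u,q)$ open, and called for a systematic search for estimators built on other principles.

How accurate can a gradient estimator be, and which estimator achieves this? We answer in two parts: (i) we construct an exactly unbiased estimator that has the tails of LR together with the low-order moments of RP (Sec. 3); (ii) we show that it is optimal among all algorithms, including adaptive, nonlinear and multi-sample ones (Sec. 4). The main result is Thm. 2, summarized in Table 1. In Sec. 5 we show that adaptive queries are essential.

| Estimators allowed | $0<p<1$ | $1\le p<2$ | $p\ge2$ |
|---|---|---|---|
| Flow estimators, best $(u,q)$ | $d\,\varepsilon^{-2}$ | $d\,\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
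| All unbiased estimators | $d\,\varepsilon^{-2}$ | $d^{1-p/2}\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| All estimators | $d\,\varepsilon^{-2}$ | $\min\{\varepsilon^{-1-2/p},\,d^{1-p/2}\varepsilon^{-2}\}$ | $\varepsilon^{-2}$ |

*Table 1: Optimal number of queries for accuracy $\varepsilon$ when $|\phi|\le1$ and $\mathbb E|\nabla\phi|^p\le1$, up to logarithmic factors.*

## 2 PRELIMINARIES

Sec. 2.1 defines the costs in Table 1, and Sec. 2.2 discusses earlier work. Sec. 2.3 introduces the phase space in which our estimator operates.

### 2.1 Setup

For $p>0$ and a stiffness bound $H\ge1$, let

$$\mathcal F_p=\{\phi\in C^2(\mathbb R^d):\ |\phi|\le1,\ \ \mathbb E|\nabla\phi|^p\le1,\ \ \|\nabla^2\phi\|_{\rm op}\le H\}.$$

We think of $H$ as very large. It enters our upper bounds only through its logarithm.

**Problem statement.** *A query at a point $x$ returns $\phi(x)$ and $\nabla\phi(x)$. Using as few queries as possible, estimate $G(\phi)$ to Euclidean accuracy $\varepsilon$ for every $\phi\in\mathcal F_p$.*

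Algorithms may be randomized and adaptive, and they use exact arithmetic. Variance means $\mathbb E|\hat G-\mathbb E\hat G|^2$. We study three worst-case costs over $\mathcal F_p$.

- $N_{\rm all}(\varepsilon)$ is the least query budget that guarantees $\Pr(|\hat G-G|\le\varepsilon)\ge2/3$.
- $N_{\rm unb}(\varepsilon)$ is the least expected number of queries of an unbiased estimator with variance at most $\varepsilon^2$.
- $N_{\rm flow}(\varepsilon)$ is the same quantity for averages of independent copies of one unbiased estimator of the form

$$\hat G=U(x)\nabla\phi(x)+\psi(x)\phi(x),\qquad x\sim q,\tag{2}$$

with $U(x)\in\mathbb R^{d\times d}$ and $\psi(x)\in\mathbb R^d$. This form contains the flow estimators for all $(u,q)$.

The letters $c,C$ denote positive constants that depend at most on $p$ and may change between lines.

### 2.2 Prior Work on Improving LR and RP Gradient Estimators

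**Choosing flows and weights:** Jankowiak and Obermeyer (2018) optimized the flow of a pure RP estimator, and Parmas and Sugiyama (2019) optimized the sampling distribution of a pure LR estimator. Parmas et al. (2018), Suh et al. (2022) and Onoda et al. (2026) mix LR and RP with estimated weights. For independent estimates, even the ideal fixed weight gains at most a factor 2 over the better of the two.

**Discontinuities:** If the surfaces where $\phi$ jumps are known, they can be sampled directly (Lee et al., 2018; Li et al., 2018). Belhe et al. (2025) locate such surfaces in shader programs by searching along random segments. For unknown surfaces, Scheffler et al. (2026) give an unbiased first-order estimator whose variance at a jump is that of LR. They ask whether any first-order estimator can do better there. We return to this question in Sec. 5.

**Lower bounds:** Minimax results are known for methods that use only function values (Duchi et al., 2015; Lam et al., 2021). Estimating a mean from independent samples with a $p$-th moment, $1<p\le2$, takes order $\varepsilon^{-p/(p-1)}$ samples (Bubeck et al., 2013; Devroye et al., 2016). For $p<2$, Table 1 improves on this rate. Heinrich (2024) showed that adaptivity can help randomized integration, in certain mixed-norm spaces.

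**Tools that we borrow:** Moving under a graph and reflecting from a boundary are ideas from slice sampling (Neal, 2003). Gaussian dynamics with reflecting walls appear in Pakman and Paninski (2014). Our shortest step is a variant of the reflect-or-reverse rule of Sherlock and Thiery (2022). Our recursion uses the involution principle of Garsia and Milne (1981), in a form related to cycle walking (Black and Rogaway, 2002).

### 2.3 Gaussian Phase Space

We add a height $h$ to the position, $z=(x,h)$, and give the position a velocity $v=(y,v_h)\in\mathbb R^{d+1}$. Let $\mu$ be the standard Gaussian law of the state $\omega=(z,v)$. It is preserved by the linear *free flight*

$$F_t(z,v)=(z\cos t+v\sin t,\ v\cos t-z\sin t).$$

With $\Phi$ the standard normal distribution function, we turn the objective into a ceiling:

$$f=\Phi^{-1}\big(\tfrac12+\tfrac14\phi\big),\qquad \Omega=\{(z,v):h<f(x)\}.$$

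Testing whether $\omega\in\Omega$ takes one query. Integrating out $h$ in Eq. (1) gives

$$\int_\Omega x\,\mathrm d\mu=\tfrac14G(\phi),\qquad\int_\Omega y\,\mathrm d\mu=0.\tag{3}$$

We have $|f|\le1$ and $\Phi'(f)\ge1/4$, and Taylor's formula gives $|\nabla\phi|^2\le4H$. Differentiating $\Phi(f)=\frac12+\frac14\phi$ twice then shows that

$$\nabla f=\frac{\nabla\phi}{4\Phi'(f)},\qquad|\nabla f|\le|\nabla\phi|\le2\sqrt H,\qquad\|\nabla^2f\|_{\rm op}\le5H.\tag{4}$$

The outward normal of the ceiling is $n(x)=(-\nabla f(x),1)$, and $\mathbb E|n|\le1+\mathbb E|\nabla\phi|$. The following lemma is a standard rotation argument (Pisier, 1986; Ledoux, 1994).

**Lemma 1 (Exit probability).** *For $t\ge0$, $\ \mu(\Omega\setminus F_t^{-1}\Omega)\le t\,\mathbb E|n|/(2\pi)$.*

*Proof.* Write $g(z)=h-f(x)$ and $(z_s,v_s)=F_s\omega$, so that $\dot z_s=v_s$. Let $\chi$ increase smoothly from 0 to 1. The density of $h$ is at most $1/\sqrt{2\pi}$, so stationarity gives

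$$\mathbb E|\chi(g(z_t))-\chi(g(z_0))|\le t\,\mathbb E\big[\chi'(g(z))\,|n\cdot v|\big]\le\frac t\pi\,\mathbb E|n|.$$

Let $\chi$ tend to a step function. The left side tends to $\mu(\Omega\,\triangle\,F_t^{-1}\Omega)$, which is twice the measure in question. ∎

## 3 A BILLIARD VIEW OF LR AND RP GRADIENTS

We first explain the idea. Start a particle in $\Omega$ and let it move for time $\pi/2$. In free flight, its horizontal position would end at $y$. If it bounces off the ceiling, it ends at some other point $x'$.

Bouncing preserves $\mu$ on $\Omega$, so $4(x'-y)$ is unbiased by Eq. (3), and it is no larger than an LR sample. On the other hand, $x'-y$ is caused entirely by impulses from the ceiling, whose horizontal parts point along $\nabla\phi$. One random vector therefore obeys the bounds of both estimators.

The difficulty is to move the particle. The ceiling can have features at every scale, and finding all collisions by small time steps would cost a power of $H$. We will construct a different map that has both properties above and costs only $\log(Hd)$.

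**One short step:** Fix an integer $J\ge1$, and let $\tau=2^{-J}\pi/2$. For $\omega\in\Omega$, define $T_0\omega=F_\tau\omega$ if this state lies in $\Omega$. Otherwise we have a *collision*. Let $(z,v)=F_{\tau/2}\omega$ be its midpoint, and set $v^*=v-2(v\cdot n)n/|n|^2$, with $n$ evaluated at the midpoint. If

$$v\cdot n>0,\qquad F_{\tau/2}(z,v^*)\in\Omega,\qquad F_{-\tau/2}(z,v^*)\notin\Omega,$$

we *reflect*: $T_0\omega=F_{\tau/2}(z,v^*)$. If not, we *reverse*: $T_0\omega=F_{\tau/2}(z,-v)$. The *impulse* $\Delta$ is the change of velocity at the midpoint.

**Lemma 2 (One step).** *$T_0$ is a $\mu$-preserving bijection of $\Omega$. Outside a set of irregular collisions of measure at most $CHd\tau^2$, every collision is a reflection, and*

$$\Delta=w\,(\nabla f(x),-1),\qquad w>0,$$

*where $x$ is the horizontal position of the midpoint. For every measurable $\chi\ge0$,*

$$\int_{\text{regular collisions}}w\,\chi(x)\,\mathrm d\mu\le\tau\,\mathbb E\chi(x).$$

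*Proof.* See App. A. ∎

**Doubling the step:** For $j=1,\dots,J$, let $t_j=2^j\tau$ and $F=F_{t_j}$. We would like to fly freely whenever the endpoint is in $\Omega$, and take two half steps otherwise. That rule is not injective, because the half steps may end at a state that free flight also reaches. In this case we move to the starting point of that free flight and try again:

> **Map $T_j(\omega)$**
> 1. If $F\omega\in\Omega$, return $F\omega$.
> 2. Repeat $\omega\leftarrow F^{-1}T_{j-1}T_{j-1}\,\omega$ until $\omega\notin\Omega$.
> 3. Return $F\omega$.

**Definition 1 (Billiard estimator).** *Draw $\omega=(x,h,y,v_h)\sim\mu$. If $\omega\notin\Omega$, set $S=0$ and $\Lambda=0$. Otherwise let $(x',h')$ be the position of $T_J\omega$, and set $S=x'-y$ and $\Lambda=v_h-h'$. The estimator is $\hat G_{\rm B}=4S$.*

The scalar $\Lambda$ is used only in the analysis. Statements about maps are understood up to null sets.

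**Lemma 3 (Exactness and cost).** *Each $T_j$ terminates almost everywhere and is a $\mu$-preserving bijection of $\Omega$. In one run of the estimator, the expected number of calls to $T_j$ with argument in a set $E\subseteq\Omega$ is at most $2^{J-j}\mu(E)$. The expected number of queries is at most $2+\frac34(J+1)\,\mathbb E|n|$.*

*Proof.* We use induction on $j$, starting from Lemma 2. Put $\Omega'=F^{-1}\Omega$. The map $P=F^{-1}T_{j-1}^2$ is a measure-preserving bijection from $\Omega$ to $\Omega'$. Let

$$A_0=\Omega\setminus\Omega',\qquad A_{i+1}=P(A_i)\cap\Omega.$$

Under the input measure $\mu|_\Omega$, the state that enters pass $i+1$ of the loop has the measure $\mu|_{A_i}$.

Suppose that $P^i\omega=P^{i'}\omega'$, with $\omega,\omega'\in A_0$ and $i<i'$. Injectivity gives $\omega=P^{i'-i}\omega'\in\Omega'$, a contradiction. Hence the sets $A_i$ are disjoint. It follows that $\mu(A_i)\to0$, so the loop terminates almost everywhere.

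The loop maps $A_0$ into $\Omega'\setminus\Omega$. It is injective by the same argument, and it preserves measure because it is piecewise a power of $P$. It is onto because $\mu(\Omega\setminus\Omega')=\mu(\Omega'\setminus\Omega)$. Together with the identity on $\Omega\cap\Omega'$, it gives a measure-preserving bijection from $\Omega$ to $\Omega'$. Composing this bijection with $F$ yields $T_j$.

Since the $A_i$ are disjoint, the first calls to $T_{j-1}$, summed over all passes, have intensity at most $\mu|_\Omega$. The second calls are their images under $T_{j-1}$, so they obey the same bound. Each level of recursion therefore at most doubles the intensity, which gives the bound $2^{J-j}\mu(E)$.

Say that a call is *blocked* if its free flight ends outside $\Omega$. By Lemma 1, the expected number of blocked calls to $T_j$ is at most

$$2^{J-j}\,t_j\,\frac{\mathbb E|n|}{2\pi}=\frac{\mathbb E|n|}4.$$

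Every pass of a loop contains a blocked call, since otherwise $P\omega=\omega$ and the loop would never end. Thus the expected number of passes, over all levels, is at most $J\,\mathbb E|n|/4$.

We charge three queries to each pass: the opening tests of its two calls, and its stopping test. Each collision needs three more queries, and starting the run needs two. ∎

**LR reading:** Lemma 3 and Eq. (3) give $\mathbb E\hat G_{\rm B}=G(\phi)$ for every $J$. Moreover, on $\Omega$, the law of each of $x',y,h',v_h$ is dominated by a standard Gaussian law. Gaussian concentration gives, for unit vectors $e$ and $t\ge0$,

$$\Pr(|e\cdot S|>t),\quad\Pr(\Lambda>t),\quad\Pr(|S|>2\sqrt d+t)\ \le\ 4\exp(-t^2/8).\tag{5}$$

Minkowski's inequality also gives $\mathbb E|S|^4\le48d^2$.

**RP reading:** We claim that

$$T_j\omega=F_{t_j}\omega+\sum_iF_{s_i}(0,\Delta_i),\qquad 0\le s_i\le t_j,$$

where the sum runs over the collisions computed during the call. For $j=0$ this holds with $s_i=\tau/2$. If it holds for $j-1$, then by linearity $T_{j-1}^2\omega-F_{t_j}\omega$ is a sum of this type. Each pass adds $F_{t_j}^{-1}$ of such a sum to $\omega$, and the last line applies $F_{t_j}$. This proves the claim.

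Now take $t_J=\pi/2$. The position of $F_{\pi/2}\omega$ is $v$, and the position of $F_s(0,\Delta)$ is $\Delta\sin s$. If all collisions are regular, then

$$S=\sum_i\lambda_i\nabla f(x_i),\qquad\Lambda=\sum_i\lambda_i,\qquad\lambda_i=w_i\sin s_i\in[0,w_i].\tag{6}$$

So $S$ is a positive combination of RP gradients. The ceiling can only push the particle down, which makes the total weight equal to $\Lambda$. By Eq. (5), this weight has Gaussian tails however many collisions occur.

Lemmas 2 and 3 also show that the weighted collision points are dominated by Gaussian samples:

$$\mathbb E\sum_{i\ \rm regular}w_i\,\chi(x_i)\le2^J\tau\,\mathbb E\chi(x)\le2\,\mathbb E\chi(x)\qquad(\chi\ge0).\tag{7}$$

Combining the two readings gives the following theorem.

**Theorem 1 (Variance of the billiard estimator).** *Let $\phi\in C^2$ satisfy $|\phi|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le H$. For $0<\delta\le1/2$, put $J=\lceil\log_2(Hd/\delta)\rceil$ and $\ell=\sqrt{\log(1/\delta)}$. Then $\hat G_{\rm B}$ is unbiased, uses at most $2+\frac34(J+1)(1+\mathbb E|\nabla\phi|)$ queries in expectation, and satisfies*

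$$\mathbb E|\hat G_{\rm B}|^2\le C\ell\;\mathbb E\min\big\{|\nabla\phi|^2,\ \sqrt d\,|\nabla\phi|\big\}+Cd\sqrt\delta.\tag{8}$$

*There is also an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C\delta$ such that, for $1\le p\le2$,*

$$\mathbb E\big[|S|^p\,\mathbf 1_{\mathcal G}\big]\le C\ell^{p-1}\,\mathbb E|\nabla\phi|^p.\tag{9}$$

*Here $C$ is an absolute constant.*

*Proof.* Unbiasedness and cost were shown above. By Lemmas 2 and 3, an irregular collision occurs with probability at most $2^JCHd\tau^2\le C\delta$. Let $\mathcal G$ be the event that all collisions are regular, $\Lambda\le3\ell$, and $|S|\le2\sqrt d+3\ell$. Eq. (5) gives $\Pr(\mathcal G^c)\le C\delta$.

On $\mathcal G$, Eq. (6) and Hölder's inequality give

$$|S|^p\le\Lambda^{p-1}\sum_iw_i|\nabla\phi(x_i)|^p.$$

Eq. (9) now follows from Eq. (7).

For Eq. (8), split $S=S_1+S_2$, where $S_1$ collects the collisions with $|\nabla\phi(x_i)|\le\sqrt d$. Expanding $|S-S_2|^2$ shows that $|S|^2\le|S_1|^2+2|S||S_2|$. On $\mathcal G$, we bound $|S_1|^2$ by Cauchy–Schwarz, $|S_2|$ by the triangle inequality, and $|S|$ by $C\ell\sqrt d$. This gives

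$$|S|^2\le C\ell\sum_iw_i\min\big\{|\nabla\phi(x_i)|^2,\ \sqrt d\,|\nabla\phi(x_i)|\big\}.$$

We apply Eq. (7), and add $\mathbb E[|S|^2\mathbf 1_{\mathcal G^c}]\le(48d^2\Pr(\mathcal G^c))^{1/2}$. ∎

The theorem says that derivatives larger than $\sqrt d$ contribute only linearly to the variance. It makes no assumption on the number or the shape of the regions where they occur.

**Other parameters and distributions:** For any integrable score $s$ with $\mathbb E s(x)=0$, the estimator $4\,\mathbf 1_\Omega\,(s(x')-s(y))$ has mean $\mathbb E[s(x)\phi(x)]$. If $s$ is $L$-Lipschitz, its second moment is at most $L^2$ times the bound in Eq. (8). The method therefore applies to any family generated from Gaussian noise whose score is Lipschitz in that noise.

## 4 THE OPTIMAL COST OF GRADIENT ESTIMATION

The threshold $\sqrt d$ in Eq. (8) reflects a real obstruction. Divide Gaussian space into exponentially many cells, using $k$ of the coordinates. A bump that fills one cell has slope about $\sqrt k$, so the moment constraint lets us switch on a fraction $\alpha\approx k^{-p/2}$ of the bumps.

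A query reveals the state of only one cell, and adaptivity does not help to find the active ones. The variance per query is then $\alpha k\approx k^{1-p/2}$. An unbiased estimator must handle $k=d$. A biased one may ignore the bumps once $\alpha<\varepsilon$, which limits $k$ to $\varepsilon^{-2/p}$. The next theorem makes this precise.

**Theorem 2 (Optimal cost of gradient estimation).** *For every $p>0$ there are constants $d_0,\varepsilon_0,K$ such that the following holds whenever $d\ge d_0$, $H\ge d^K$ and $e^{-d/20}\le\varepsilon\le\varepsilon_0$.*

*If $1\le p<2$ and $\mathcal L=\log^{3/2}(Hd/\varepsilon)$, then*

$$c\,\frac{d^{1-p/2}}{\varepsilon^2}\le N_{\rm unb}(\varepsilon)\le C\mathcal L\,\frac{d^{1-p/2}}{\varepsilon^2},$$

$$c\min\Big\{\frac1{\varepsilon^{1+2/p}},\frac{d^{1-p/2}}{\varepsilon^2}\Big\}\le N_{\rm all}(\varepsilon)\le C\mathcal L\min\Big\{\frac1{\varepsilon^{1+2/p}},\frac{d^{1-p/2}}{\varepsilon^2}\Big\}.$$

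*The other seven entries of Table 1 hold up to constant factors. The upper bounds are valid for all $d\ge1$, $H\ge1$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* Suppose that an unbiased estimator has variance at most $\varepsilon^2/6$. If we abort it at six times its worst-case expected cost, then Chebyshev's and Markov's inequalities give success probability at least $2/3$. Averaging independent copies before aborting shows that

$$N_{\rm all}(\varepsilon')\le42\,(\varepsilon/\varepsilon')^2\,N_{\rm unb}(\varepsilon)\qquad(\varepsilon'\le\varepsilon).\tag{10}$$

*Unbiased upper bounds.* LR has variance at most $d$. For $p\ge2$, RP has variance at most 1. Both have the form of Eq. (2).

For $1\le p<2$, use Thm. 1 with $\delta=(2d)^{-2}$. Since $\min\{t^2,\sqrt d\,t\}\le d^{1-p/2}t^p$, the variance is at most $Cd^{1-p/2}\sqrt{\log 2d}$. The expected cost is at most $C\log(2Hd)$. Averaging and Eq. (10) now give every upper bound except $\varepsilon^{-1-2/p}$.

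*Biased upper bound.* Use Thm. 1 with $\delta=\varepsilon^4$, and discard the runs in which $|S|>L$, where $L=C_1\ell\,\varepsilon^{-1/p}$. By Eq. (9),

$$\Pr(|S|>L)\le\frac{C\varepsilon}{C_1^p\,\ell}+C\varepsilon^4.$$

The discarded vectors are long, but Eq. (5) says that they are short in any fixed direction $e$. Thus

$$\mathbb E\big[|e\cdot S|\,\mathbf 1_{|S|>L}\big]\le3\ell\Pr(|S|>L)+\mathbb E\big[|e\cdot S|\,\mathbf 1_{|e\cdot S|>3\ell}\big]\le\frac{C\varepsilon}{C_1^p}+C\varepsilon^2.$$

For large $C_1$ and small $\varepsilon_0$, the estimator $4S\,\mathbf 1_{|S|\le L}$ therefore has bias at most $\varepsilon/2$. Its second moment is at most

$$CL^{2-p}\ell^{p-1}+CL^2\delta\le C\ell\,\varepsilon^{1-2/p}.$$

The average of $C\ell\,\varepsilon^{-1-2/p}$ copies is within $\varepsilon/2$ of its mean with probability at least $5/6$. Each copy costs at most $C\log(Hd/\varepsilon)$ queries in expectation, and we abort as before.

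*Lower bounds.* The bounds on $N_{\rm all}$ are proved in App. B.1. Eq. (10) with $\varepsilon'=\min\{\varepsilon,1/d\}$ transfers them to $N_{\rm unb}$, because at this $\varepsilon'$ the second term of the minimum is the smaller one. The bound on $N_{\rm flow}$ for $p<2$ is proved in App. B.2. For $p\ge2$, it follows from $N_{\rm flow}\ge N_{\rm unb}$. ∎

The first row of Table 1 settles the choice of $(u,q)$ on these classes, in the minimax sense and up to constants: one should use plain RP for $p\ge2$, and plain LR otherwise. The second row shows that leaving the flow space gains a factor $d^{p/2}$ for $1\le p<2$, up to logarithms.

## 5 BENEFIT OF ADAPTIVE QUERIES

The billiard estimator differs from Eq. (2) in three ways: it uses several points, it is nonlinear, and it chooses the points adaptively. The last feature cannot be removed. Let $N_{\rm non}$ be defined like $N_{\rm all}$, except that all query points must be drawn before any answer is seen. This still allows coupled samples, clipping and data-dependent mixing weights.

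**Theorem 3 (Adaptivity and the logarithm of the stiffness are necessary).** *In the range of Thm. 2, for $1\le p<2$,*

$$N_{\rm non}(\varepsilon)\ge c\min\{\varepsilon^{-p/(p-1)},\,d\},$$

*where the first term is infinite for $p=1$. For $p=1$, we also have $N_{\rm all}(\varepsilon)\ge c\min\{\log H,\,d\}$.*

*Proof.* See App. B.3. ∎

**Case study 1 (Heavy tails).** *Let $p=3/2$ and $d\ge\varepsilon^{-3}$.*

Clipped RP needs order $\varepsilon^{-3}$ samples, and Thm. 3 says that no nonadaptive method improves on this. The truncated billiard estimator needs $\varepsilon^{-7/3}$ queries, up to logarithms. If we require unbiasedness, the optimal variance per query is about $d^{1/4}$, whereas every flow estimator has variance at least of order $d$.

**Case study 2 (Stiff transitions and jumps).** *Let $\phi$ have transitions of width $w$, with $\mathbb E|\nabla\phi|\le1$ and $H$ of order $w^{-2}$.*

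For small $w$, every nonadaptive method needs order $d$ queries in the worst case, even for constant accuracy. The billiard estimator is unbiased, has variance $O(\sqrt{d\log d})$, and costs $O(\log(d/w))$ queries.

At an exact jump, where the reported gradient is zero, App. B.3 shows that all algorithms need order $d$ queries. In terms of worst-case dependence on the dimension, this answers the question of Scheffler et al. (2026). Gradients give no gain at an exact jump. Once the jump has a width, however small, they gain a factor of about $\sqrt d$, at a price of $\log(1/w)$.

## 6 CONCLUSIONS

We determined the optimal cost of estimating the gradient of a Gaussian expectation for every moment exponent $p$ of the RP gradient. For $1\le p<2$, the optimum requires a new principle: transport the sample by a measure-preserving map that depends on the objective, and record how far the objective has pushed it.

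The results have some limits. They count queries in exact arithmetic, the queries are sequential, and the cost of an unbiased run is bounded only in expectation. We have not tested the estimator numerically. A gap of $\log^{3/2}(Hd/\varepsilon)$ remains. Finally, $\mathcal F_p$ puts the same bound on $\phi$ and on the $L^p$ norm of its gradient. Thm. 1 applies when these two scales differ, but we do not claim that its dependence on their ratio is optimal.

# Supplementary Materials

## A Derivation for one short step

Here we prove Lemma 2. Put $s=\tau/2$. We describe collisions by their midpoints, which form the set

$$B=\{m:\ F_{-s}m\in\Omega,\ F_sm\notin\Omega\}.$$

**Preservation of measure:** Let $R(z,v)=(z,-v)$. Since $F_tR=RF_{-t}$ and $R\Omega=\Omega$, we have

$$RB=\{m:\ F_sm\in\Omega,\ F_{-s}m\notin\Omega\}.$$

The map $I(z,v)=(z,-v^*)$ is an involution. It acts orthogonally on $v$ for each $z$, so it preserves $\mu$. It also preserves $v\cdot n$. We reflect exactly on the set

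$$B_0=\{m\in B:\ Im\in B,\ v\cdot n>0\},$$

which is invariant under $I$. Hence the map that equals $RI$ on $B_0$ and $R$ on $B\setminus B_0$ is a measure-preserving bijection from $B$ to $RB$.

Consequently, $T_0$ maps $F_{-s}B=\Omega\setminus F_\tau^{-1}\Omega$ bijectively onto $F_sRB=\Omega\setminus F_\tau\Omega$, preserving measure. Free flight maps the rest of $\Omega$ onto $\Omega\cap F_\tau\Omega$.

**Irregular collisions:** For a midpoint $(z,v)$, define

$$a=(v\cdot n)\sin s,\qquad b=h\cos s-f(x),\qquad r=C_0H\tau^2(1+|x|^2+|v|^2).$$

Let $u=(u_x,u_h)$ be any velocity with $|u|=|v|$. At the position of $F_s(z,u)$, the height above the ceiling equals $b+(u\cdot n)\sin s+\mathrm{err}$. By Eq. (4), for a suitable absolute constant $C_0$,

$$|\mathrm{err}|\le(1-\cos s)\,|\nabla f(x)|\,|x|+\tfrac52H\,\big|(\cos s-1)x+u_x\sin s\big|^2\le r.$$

We call the midpoint *irregular* if $|b+a|\le r$ or $|b-a|\le r$. Neither $a$ nor $r$ depends on $h$. Given $(x,v)$, irregularity therefore confines $h$ to a set of length at most $4r/\cos s$. The measure of the irregular midpoints is thus at most $C\,\mathbb Er\le CHd\tau^2$.

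**Regular collisions:** At a regular midpoint, the height above the ceiling has the sign of $b+a$ for $u=v$ and $u=-v^*$. It has the sign of $b-a$ for $u=-v$ and $u=v^*$. Also, $F_{-s}(z,u)$ and $F_s(z,-u)$ have the same position.

A regular midpoint is therefore in $B$ exactly when $|b|<a$, and then all three conditions for reflection hold. The impulse is

$$v^*-v=w\,(\nabla f(x),-1),\qquad w=\frac{2\,v\cdot n}{|n|^2}>0.$$

Given $(x,v)$, the condition $|b|<a$ confines $h$ to an interval of length $2(v\cdot n)_+\tan s$. Since $\mathbb E[(v\cdot n)_+^2\mid x]=|n|^2/2$,

$$\int_{\text{regular collisions}}w\chi(x)\,\mathrm d\mu\le\frac{4\tan s}{\sqrt{2\pi}}\;\mathbb E\Big[\chi(x)\frac{(v\cdot n)_+^2}{|n|^2}\Big]=\frac{2\tan s}{\sqrt{2\pi}}\,\mathbb E\chi(x)\le\tau\,\mathbb E\chi(x).\qquad∎$$

## B Lower bounds

Fix a smooth nondecreasing function $\eta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. We use the following standard facts (Boucheron et al., 2013).

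- *Hoeffding:* if $s$ is uniform on $\{\pm1\}^k$ and $|e|\le1$, then $\Pr(s\cdot e\ge t)\le\exp(-t^2/2)$ for $t\ge0$.
- *Khintchine:* $\mathbb E|s_1+\dots+s_k|\ge\sqrt{k/3}$.
- *Sudakov:* if $M$ vectors $\sigma$ are at mutual distance at least $r$, then $\mathbb E\max_\sigma\sigma\cdot x\ge cr\sqrt{\log M}$.
- *Poincaré:* an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

### B.1 All estimators

The construction is a smooth relative of the many-faceted bodies of large Gaussian perimeter of Nazarov (2003).

**Lemma 4 (Hidden cells).** *There are constants $c_0\in(0,1/4]$ and $k_0$, depending only on $p$, with the following property. Let $k_0\le k\le d$ and $m\ge1$ be integers, and let $0<a\le1$ and $0<\alpha\le1/4$. Suppose that*

$$\alpha\,(am\sqrt k)^p\le c_0m,\qquad m^2k\le c_0H,\qquad e^{-k/20}\le\varepsilon\le c_0a\alpha.$$

*Then $N_{\rm all}(\varepsilon)\ge c\,a^2\alpha k/\varepsilon^2$.*

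*Proof.* We regard vectors in $\mathbb R^k$ as vectors in $\mathbb R^d$ by padding with zeros.

*Step 1: the cells.* Let $\mathcal C$ be a maximal subgroup of $\{\pm1\}^k$ whose distinct elements differ in at least $k/4$ coordinates (the Gilbert–Varshamov construction). By maximality, every sign vector differs from some element of $\mathcal C$ in fewer than $k/4$ coordinates. Hoeffding's inequality then gives $M=|\mathcal C|\ge e^{k/8}$. Distinct elements satisfy $\sigma\cdot\sigma'\le k/2$ and $|\sigma-\sigma'|\ge\sqrt k$. Define

$$\pi_\sigma(x)=\frac{\exp(16\,\sigma\cdot x)}{\sum_{\sigma'\in\mathcal C}\exp(16\,\sigma'\cdot x)},\qquad\pi_*=\max_\sigma\pi_\sigma,\qquad\bar\sigma=\sum_\sigma\pi_\sigma\sigma.$$

The bound on the inner products gives $|\bar\sigma|^2\le\frac k2(1+\pi_*)$. The coordinates of $\bar\sigma$ lie in $[-1,1]$, so Gaussian integration by parts yields

$$k\ge\mathbb E[x\cdot\bar\sigma]=16\,\mathbb E[k-|\bar\sigma|^2]\ge8k\,\mathbb E[1-\pi_*].$$

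By Markov's inequality, $\Pr(\pi_*\ge3/4)\ge1/2$.

Divide $(1/2,3/4)$ into $m$ equal open intervals. One of them, with left endpoint $u$, contains $\pi_*$ with probability at most $1/m$. Set

$$b_\sigma=\eta\big(4m(\pi_\sigma-u)\big),\qquad g_\sigma=G(b_\sigma).$$

The cells $\{\pi_\sigma>1/2\}$ are disjoint, and $b_\sigma$ vanishes with all its derivatives outside its own cell. Direct differentiation gives

$$|\nabla b_\sigma|\le Cm\sqrt k,\qquad\|\nabla^2b_\sigma\|_{\rm op}\le Cm^2k.$$

Flipping coordinate signs by elements of $\mathcal C$ permutes the bumps transitively and preserves the Gaussian law. Hence $\Pr(\nabla b_\sigma\ne0)\le1/(mM)$, and $|g_\sigma|\le C\sqrt k/M$.

In its own cell, $\sigma$ maximizes $\sigma'\cdot x$. Moreover, $\sum_\sigma b_\sigma$ lies in $[0,1]$ and has mean at least $1/2$. The Sudakov and Poincaré inequalities therefore give, for large $k_0$,

$$\sum_\sigma\sigma\cdot g_\sigma=\mathbb E\Big[\Big(\sum_\sigma b_\sigma\Big)\max_\sigma\sigma\cdot x\Big]\ge\tfrac12\,\mathbb E\max_\sigma\sigma\cdot x-\sqrt k\ge c_1k.\tag{11}$$

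*Step 2: a random objective.* Put $\rho=\varepsilon/(c_0a\alpha)$, so that $\rho\le1$ and $\alpha\rho^2\ge\varepsilon^2\ge e^{-k/10}$. Draw $s$ uniformly from $\{\pm1\}^k$. Given $s$, draw independent labels and form the objective:

$$\xi_\sigma\sim\mathrm{Bernoulli}\big(\alpha(1+\rho\,\mathrm{sgn}(s\cdot\sigma))\big),\qquad\phi=a\sum_\sigma\xi_\sigma b_\sigma.$$

The unknown part of the gradient is

$$D=\frac{G(\phi)}a-\alpha\sum_\sigma g_\sigma=\sum_\sigma(\xi_\sigma-\alpha)g_\sigma.$$

By symmetry, $\mathbb E[s\,\mathrm{sgn}(s\cdot\sigma)]=\sigma\,\mathbb E|s\cdot\sigma|/k$. Khintchine's inequality and Eq. (11) give

$$\mathbb E[s\cdot D]\ge c_2\,\alpha\rho\sqrt k,$$

with an absolute constant $c_2$.

Next, $\mathbb E[D\mid s]=\alpha\rho\,G\big(\sum_\sigma\mathrm{sgn}(s\cdot\sigma)b_\sigma\big)$. This vector has norm at most $\alpha\rho$, because Eq. (1) gives $|G(\chi)|\le\sup|\chi|$ for every bounded $\chi$. Adding the conditional variance, we obtain for large $k_0$

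$$\mathbb E|D|^2\le\alpha^2\rho^2+C\alpha ke^{-k/8}\le2\alpha^2\rho^2.$$

Thus $Y=s\cdot D/(\alpha\rho\sqrt k)$ satisfies $\mathbb EY\ge c_2$ and $\mathbb EY^2\le2$. By Cauchy–Schwarz, $\Pr(Y\ge c_2/2)\ge c_2^2/8$. Write this constant as $3\kappa$. Markov's inequality gives $\Pr(|D|>\alpha\rho\sqrt{2/\kappa})\le\kappa$.

For small $c_0$, every draw satisfies $|\phi|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le H$. The average of $\mathbb E_x|\nabla\phi|^p$ over the labels is at most $2\alpha(Cam\sqrt k)^p/m$, which is at most $\kappa$ for small $c_0$. Hence $\Pr(\phi\notin\mathcal F_p)\le\kappa$. With probability at least $\kappa$, we therefore have

$$\phi\in\mathcal F_p,\qquad s\cdot D\ge\tfrac12c_2\,\alpha\rho\sqrt k,\qquad|D|\le\alpha\rho\sqrt{2/\kappa}.\tag{12}$$

*Step 3: the information in a query.* Consider a successful algorithm with budget $n$, and put $\hat D=\hat G/a-\alpha\sum_\sigma g_\sigma$. On inputs outside $\mathcal F_p$, we stop the algorithm after $n$ queries and let it return 0 if it has no output.

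Take $c_0\le c_2/4$, so that success implies $|\hat D-D|\le c_2\alpha\rho/4$. By Eq. (12), there is an absolute constant $c_3$ such that the event

$$\mathcal E=\big\{\hat D\ne0,\ \ s\cdot\hat D\ge c_3\sqrt k\,|\hat D|\big\}$$

has probability at least $2\kappa/3$.

Compare this with the law $\Pr_0$ under which the labels are independent $\mathrm{Bernoulli}(\alpha)$ variables, independent of $s$. Under $\Pr_0$, the vector $\hat D$ is independent of $s$, so $\Pr_0(\mathcal E)\le\exp(-c_3^2k/2)$.

Each query can be answered by revealing at most one new label. Given $s$ and the past, the Kullback–Leibler divergence between the two laws of that label is at most their $\chi^2$ divergence, which is at most $\alpha\rho^2/(1-\alpha)\le2\alpha\rho^2$. We apply the chain rule to $s$, the random seed and the revealed labels, and then apply data processing to $\mathcal E$:

$$2n\alpha\rho^2\ge\Pr(\mathcal E)\log\frac1{\Pr_0(\mathcal E)}-\log2\ge\frac{\kappa c_3^2k}3-\log2.$$

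For large $k_0$, this gives $n\ge ck/(\alpha\rho^2)=c\,c_0^2\,a^2\alpha k/\varepsilon^2$. ∎

The same proof applies if a query returns all derivatives of $\phi$.

**Choice of parameters:** The last row of Table 1 follows from three choices.

- For $p<1$, take $k=d$, $a=1$, $\alpha=c_0$ and $m=\lceil d^{p/(2-2p)}\rceil$. The bound is $cd/\varepsilon^2$.
- For $1\le p<2$, take $k=\min\{d,\lfloor(c_0^2/\varepsilon)^{2/p}\rfloor\}$, $a=m=1$ and $\alpha=c_0k^{-p/2}$. The bound is $ck^{1-p/2}/\varepsilon^2$, which has the order of the required minimum.
- For $p\ge2$, take $k=\min\{d,\lfloor c_0^4/\varepsilon^2\rfloor\}$, $m=1$, $\alpha=c_0$ and $a=k^{-1/2}$. The bound is $c/\varepsilon^2$.

In each case, $m^2k\le c_0H$ once $K$ and $d_0$ are large. If $k=d$, the conditions $k\ge k_0$ and $\varepsilon\ge e^{-k/20}$ are among the hypotheses of Thm. 2. Otherwise $k$ grows as a power of $1/\varepsilon$, and they hold for small $\varepsilon_0$.

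### B.2 Flow estimators

Let $p<2$. Since $\mathcal F_1\subseteq\mathcal F_p$ for $p<1$, we may assume that $p\ge1$. Suppose that the estimator in Eq. (2) is unbiased, with second moment at most $V$ on $\mathcal F_p$. Taking $\phi=1$ gives $\mathbb E_q|\psi|^2\le V$. We fix a coordinate $i$ with $\mathbb E_q\psi_i^2\le V/d$.

Let $\zeta$ be a nonzero smooth function supported in $(0,1)$, with $|\zeta|,|\zeta'|,|\zeta''|\le1$. Put $L=d^{1/(2-p)}$ and $w=L^{-p}/2$. Let $\chi$ be the 1-periodic function that equals $Lw\,\zeta(t/w)$ on $[0,1]$.

The density of a standard normal variable modulo 1 is at most 2. Hence $\phi_t(x)=\chi(x_i-t)$ belongs to $\mathcal F_p$ for every $t$, provided that $H\ge L/w$. This holds for large $K$. Applying the second moment bound to $\phi_t$ gives

$$\mathbb E_q\big[|Ue_i|^2\,\chi'(x_i-t)^2\big]\le2V+2\,\mathbb E_q|\psi|^2\le4V.$$

We average over $t\in[0,1]$. Since $\int_0^1\chi'^2=L^2w\int\zeta'^2=cd$, we obtain $\mathbb E_q|Ue_i|^2\le CV/d$.

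Finally, unbiasedness for $\phi=\sin x_i$ requires

$$e^{-1/2}=\mathbb E_q[U_{ii}\cos x_i+\psi_i\sin x_i]\le C\sqrt{V/d}.$$

Thus $V\ge cd$. Since $|G|\le1$, the worst-case variance is at least $cd-1$. For large $d_0$, this gives $N_{\rm flow}(\varepsilon)\ge cd/\varepsilon^2$. ∎

### B.3 Nonadaptive estimators and stiffness

Here we prove Thm. 3. Draw $s$ uniformly from $\{\pm1\}^d$ and $j$ uniformly from $\{0,\dots,m-1\}$, and set

$$\phi(x)=a\,\eta\big(m\,s\cdot x/\sqrt d-j\big),\qquad a=13\varepsilon.$$

Then $\mathbb E|\nabla\phi|^p\le(Ca)^pm^{p-1}$ and $\|\nabla^2\phi\|_{\rm op}\le Cam^2$. The vector $G(\phi)$ is a positive multiple of $s$, with norm at least $a\Phi'(1)\ge3\varepsilon$. Any successful output is therefore nonzero and satisfies $s\cdot\hat G\ge\frac12\sqrt d\,|\hat G|$.

Fix the seed of an algorithm with budget $n$. Outside the slab $j<m\,s\cdot x/\sqrt d<j+1$, a query returns the value 0 or $a$, and the gradient 0. Following only these two answers gives a binary decision tree. It has at most $2^n$ outputs and at most $\nu$ distinct query points, where $\nu=n$ for a nonadaptive algorithm and $\nu=2^n$ in general.

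For fixed $s$, each query point lies in the slab for at most one value of $j$. By Hoeffding's inequality, each fixed nonzero output has the required correlation with $s$ with probability at most $e^{-d/8}$. If all these objectives belong to $\mathcal F_p$, averaging over the seed gives

$$\frac23\le\frac\nu m+2^ne^{-d/8}.$$

So either $\nu\ge m/3$ or $n\ge cd$.

For nonadaptive algorithms, take $m=\lfloor\min\{d,\,c\,\varepsilon^{-p/(p-1)}\}\rfloor$. For general algorithms and $p=1$, take $m=\lfloor\sqrt H\rfloor$. In both cases the objectives belong to $\mathcal F_p$ when $K\ge2$ and $\varepsilon_0$ is small. This proves Thm. 3.

For the exact jump $\phi=\mathbf 1\{s\cdot x>0\}$ with reported gradient 0, there are only two possible answers at every point. The term $\nu/m$ disappears, and every algorithm with accuracy $\varepsilon\le1/13$ needs $n\ge cd$ queries. ∎
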